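# The Number of Bound Updates in the Parallel-Cut Ellipsoid Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of the parallel-cut ellipsoid algorithm changes the weight of one violated constraint and may also tighten its bounds. We ask how many steps must tighten a bound. Consider $m$ two-sided inequalities in $n$ variables whose solution set has an interior, and let $V$ be the logarithm of the ratio of the initial ellipsoid's volume to that of the solution set. The known guarantee is $O(nV)$ updates.

Suppose the algorithm must stop within $T$ steps, whichever violated constraints it is given. We show that $\Theta(V/\ln T)$ updates are necessary and sufficient in the worst case, provided that $m\ge4n$ and that $T$ lies between a fixed polynomial in $m,V$ and $e^{V/(12n)}/400$. The upper bound comes from a simple algorithm, and the lower bound holds for arbitrary step lengths. We also give lower bounds for stronger updates, for free choice of the constraint with restricted step lengths, and for infinite systems.

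**Key words.** Ellipsoid algorithm, parallel cuts, bound updates, lower bounds.

## 1 Introduction

Consider the problem of finding a point of

$$P=\{x\in R^n:\ l\le A^Tx\le u\},$$

where $A$ has rank $n\ge2$ and nonzero columns $a_1,\dots,a_m$. We assume that $P$ has an interior. Put $r:=(l+u)/2$, $s:=(u-l)/2$ and $q_j(x):=(a_j^Tx-l_j)(u_j-a_j^Tx)$. The Euclidean norm is written $|\cdot|$.

Take weights $d\ge0$ such that $M:=ADA^T$ is nonsingular, where $D=\operatorname{diag}(d)$, and let $Q:=\sum_jd_jq_j$. Then $E:=\{x:Q(x)\ge0\}$ is an ellipsoid containing $P$. With $p:=ADr$, $x_c:=M^{-1}p$ and $f:=Q(x_c)$,

$$Q(x)=Q(0)+2p^Tx-x^TMx=f-(x-x_c)^TM(x-x_c).\tag{1}$$

The volume of $E$ is proportional to $f^{n/2}(\det M)^{-1/2}$. On $E$, the function $a_j^Tx$ ranges between $a_j^Tx_c-w_j$ and $a_j^Tx_c+w_j$, where

$$\gamma_j:=a_j^TM^{-1}a_j,\qquad w_j:=\sqrt{f\gamma_j}.$$

For the initial ellipsoid $E^0$ we set $V:=\ln(\operatorname{vol}E^0/\operatorname{vol}P)$.

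This representation is due to Burrell and Todd [2]. Liao and Todd [8] treat the resulting algorithm as coordinate descent in $d$. They tighten the bounds of the violated constraint whenever $s_j>w_j/2$, and they reach a feasible center in $O(nV)$ steps. The later methods of Lamperski, Freund and Todd [7] and Todd [10] may also update a bound at every cut. In parameter estimation, fixed bounds appear in Fogel and Huang [5] and tightened bounds in Belforte, Bona and Cerone [1].

Liao and Todd argue that updates are needed for polynomiality, by showing that one step with fixed bounds can achieve almost no reduction in volume. That argument does not exclude a good sequence of longer steps, nor one with only a few updates. The analyses we know limit the number of updates only by the number of steps. We therefore ask: *how many bound updates are needed?*

To make this precise, define a **step** as follows.

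1. A constraint $j$ violated by $x_c$ is selected.
2. The method may replace $[l_j,u_j]$ by a subinterval containing $[l_j,u_j]\cap a_j^TE'$. Here $E'$ is either $E$ or the set $\{Q-d_jq_j\ge0\}$. If the interval changes, we count one **update**.
3. The method gives $d_j$ any positive value.

Both choices of $E'$ contain $P$, so $P$ never changes. The run stops when $x_c\in P$. Algorithms 2.1, 4.1 and 4.2 of [8] have this form, provided that a bound is never relaxed. We omit their rescaling of $d$, which does not affect $E$. As in [8], a guarantee must hold for every selection of violated constraints.

Section 2 gives an algorithm that seldom updates. Section 3 shows that it needs $O(V/\ln T)$ updates to stop within $T$ steps, once $T$ exceeds a polynomial in $m$ and $V$. It saves updates by taking more steps, so it is not a faster algorithm for linear programming. We then prove a matching lower bound, valid even for methods that know a solution and let the volume grow. In particular, eight constraints in the plane, suitably selected, force exponentially many steps on every method with fixed bounds. Section 4 examines what happens when the rules are changed.

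## 2 The Algorithm

Suppose that $x_c$ violates $l_j$, and write $g=a_j^Tx-l_j$. The $j$-th term of $Q$ is

$$2d_js_j\,g-d_j\,g^2.$$

When the slab is wide, a short step mainly changes the linear coefficient. We let this coefficient accumulate over many steps. We then narrow the slab while holding $d_js_j$ fixed, which produces one large increase in the quadratic coefficient. Alternating cheap steps with occasional rescalings is an idea familiar from Dunagan and Vempala [4] and Chubanov [3]. Here a bound update plays the part of the rescaling.

**Algorithm 2.1**

- Initialization. Choose an integer $B\ge4$ and weights $d\ge0$ with $M$ nonsingular. Set $t:=1/(8nmB)$.

- While $x_c\notin P$, take any violated constraint $j$ and compute
$$\mu:=d_js_j\sqrt{\gamma_j/f}.$$

  (i) If $\mu<B$, keep the bounds and increase $d_j$ by $(t/s_j)\sqrt{f/\gamma_j}$.

  (ii) If $\mu\ge B$, multiply $d_j$ by $s_j/w_j$. Set $u_j\leftarrow l_j+2w_j$ if $l_j$ is violated, and $l_j\leftarrow u_j-2w_j$ otherwise. Here $s_j$ and $w_j$ have their values from before the step. □

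Since $d_j\gamma_j\le1$, in case (ii) we have $s_j/w_j=\mu/(d_j\gamma_j)\ge B$, so the interval shrinks. The new bound lies outside $a_j^TE$. Thus both cases are steps in the sense of Section 1. Once $j$ is given, the rank-one formulae of [8] carry out a step in $O(n^2)$ arithmetic operations and one square root.

## 3 Complexity Analysis

A superscript $+$ marks quantities after a step. If $d_j$ increases by $\lambda$ with the bounds fixed, and $\theta:=\lambda\gamma_j$, then equations (11)–(13) of [8] can be written as

$$a_j^Tx_c^+-r_j=\frac{a_j^Tx_c-r_j}{1+\theta},\qquad
f^+=f+\lambda s_j^2-\frac{\lambda(a_j^Tx_c-r_j)^2}{1+\theta},\qquad
\frac{\det M^+}{\det M}=1+\theta.\tag{2}$$

**Lemma 3.1** *Every step of Algorithm 2.1 has $M^+\succeq M$. In case (i), $f^+\le(1+t^2)f$. In case (ii), $f^+\le f$ and $\det M^+\ge B\det M$.*

**Proof.** The weight increases in both cases. In case (i), $|a_j^Tx_c-r_j|>s_j$, so (2) gives $f^+\le f+\lambda^2s_j^2\gamma_j=(1+t^2)f$.

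In case (ii), $d_js_j$ is unchanged. Hence $Q^+=Q-(d_j^+-d_j)g^2\le Q$, where $g$ is the slack of the violated bound. Also $d_j^+\gamma_j=\mu$, so the determinant is multiplied by $1-d_j\gamma_j+\mu\ge B$. □

Let $W:=4mB/t=32nm^2B^2$, so that $Wt^2=1/(2n)$.

**Lemma 3.2** *Any $W$ consecutive steps of Algorithm 2.1 multiply $\det M$ by at least 4.*

**Proof.** Suppose not. Then all these steps belong to case (i). If $M_1$ and $M_2$ are an earlier and a later matrix among them, the eigenvalues of $M_1^{-1}M_2$ are at least 1 and have product less than 4. Thus $M_2\preceq4M_1$, and no $\gamma_j$ falls by more than a factor 4. Between the same two times $f$ grows by at most $e^{1/(2n)}$. Therefore $\sqrt{f/\gamma_j}$ grows by at most $2e^{1/8}<3$.

Some index $j$ is selected at least $4B/t\ge3B/t+1$ times. Each selection adds $t\sqrt{f/\gamma_j}$ to $d_js_j$. At the last selection, therefore,

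$$\mu\ge\frac{3B}{t}\cdot\frac t3=B,$$

which is case (ii), a contradiction. □

Now suppose that $T$ steps and $k$ updates have been made, and let $G$ be the total increase in $\ln\det M$. The lemmas give $k\ln B\le G$ and $T/W\le G+1$. Since $P\subseteq E$,

$$-V\le\frac n2Tt^2-\frac G2=\frac{T}{4W}-\frac G2\le\frac{1-G}4.$$

Hence $G\le4V+1$, which proves the following.

**Theorem 3.3** *For every selection of violated constraints, Algorithm 2.1 stops after at most $64nm^2B^2(2V+1)$ steps, of which at most $(4V+1)/\ln B$ are updates.* □

We turn to the lower bound. It uses two bundles of normals, each nearly confined to one half of the coordinates. Each bundle positively spans the whole space, so each contains a violated constraint when the center is far away. We always select from the bundle that can hardly affect the larger half of $p$.

Let $\sigma\in\{1,2\}$; the case $\sigma=2$ is needed in Section 4. Let $c_1,\dots,c_\sigma$ be the coordinate vectors of $R^\sigma$, and let $c_0$ be minus their sum. For an integer $K\ge6$, define vectors in $R^{2\sigma}$ by

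$$\text{first bundle: }(Kc_i,\ c_{i'}),\qquad\text{second bundle: }(c_{i'},\ Kc_i),\qquad 0\le i,i'\le\sigma.$$

Each bundle sums to zero. For a system whose columns are such vectors, write

$$y_j:=d_jr_j,\qquad Y:=\sum_jy_j,\qquad p=\sum_jy_ja_j=(p',p''),\qquad\pi:=\max\{|p'|,|p''|\}.$$

The *prescribed* bundle is the first if $|p'|\le|p''|$, and the second otherwise. A *standard start* gives weight 1 to one copy of each bundle vector and weight 0 to any other columns. The weighted copies have midpoints $r_j=R>0$, except for one whose midpoint is $2R$.

**Lemma 3.4** *Let $1\le T\le K/6$. From a standard start, make at most $T$ steps, each changing the weight and bounds of one column of the currently prescribed bundle in any way. Suppose that all midpoints are now at least $\rho>0$. Then*

$$KY\le42T\pi,\qquad M\preceq\Lambda I\quad\text{with }\Lambda:=3K^2Y/\rho,\tag{3}$$

*and each bundle contains a vector $a$ with $a^Tx_c<-\rho/(400KT)$.*

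**Proof.** Suppose that a step in the first bundle changes $y_j$ by $\Delta$; the second bundle is symmetric. The change in $p'$ shows that $K|\Delta|\le\pi+\pi^+$. Since $\pi=|p''|$, the change in $p''$ shows that

$$\pi^+\ge\pi-\sqrt2\,|\Delta|.$$

If $\pi^+\le\pi$, these give $\pi^+\ge(1-3/K)\pi$. As $(1-3/K)^T\ge1/2$, no earlier value of $\pi$ exceeds twice the present one. Each step has therefore added at most $4\pi$ to $KY$.

At the start $Y\le19R$ and $p$ is $R$ times a bundle vector. So the initial $KY$ is at most 19 times the initial $\pi$, and hence at most $38\pi$. This proves the first part of (3). The second follows from $d_j\le y_j/\rho$ and $|a_j|^2\le3K^2$. Consequently

$$|x_c|\ge\frac{|p|}{\Lambda}\ge\frac{\rho}{126KT}.$$

Put $\phi(z):=\max_i(-c_i^Tz)$. The set $\{\phi\le1\}$ is $[-1,1]$ or the triangle with vertices $(-1,-1)$, $(2,-1)$, $(-1,2)$. Thus $|z|\le\sqrt5\,\phi(z)$. For $x=(x',x'')$, the minimum of $a^Tx$ over the first bundle is $-K\phi(x')-\phi(x'')\le-|x|/\sqrt5$, and likewise for the second. Finally, $126\sqrt5<400$. □

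**Theorem 3.5** *Let $n\ge2$, and let $K\ge\max\{400,n\}$ be an integer. There are a system of at most $4n$ constraints, with integer data of size $O(K^2)$, and a selection rule with the following properties. With all initial weights equal to 1, we have $V\le4n\ln K$. Every run that stops within $T\ge1$ steps makes more than*

$$\frac{\lfloor n/2\rfloor}{2}\left(\frac{\ln K}{\ln(400T)}-1\right)$$

*updates. In particular, a run with fewer than $\lfloor n/2\rfloor$ updates can stop within $T$ steps only if $T>K/400$.*

**Proof.** First let $n=2$. Take the eight bundle vectors with $\sigma=1$, put $R=K^2$, and impose

$$-1\le a_1^Tx\le4R+1,\qquad-1\le a_j^Tx\le2R+1\quad(j=2,\dots,8).$$

This is a standard start. Since $0\in P$, we always have $-1\le l_j\le0\le u_j$. Select a column of the prescribed bundle with $a_j^Tx_c<-1$ if there is one, and any violated constraint otherwise.

Suppose that $(400T)^{2k+1}\le K$, and consider at most $T$ steps with at most $k$ updates. We show by induction on the steps that, after $i$ updates, all midpoints are at least

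$$\rho:=K^2(400T)^{-2i}.$$

As $\rho\ge400KT$, Lemma 3.4 then shows that the prescribed bundle contains a column with $a_j^Tx_c<-1$. So the run has not stopped, and the lemma still applies after the next step.

Consider an update of such a column $a=a_j$. The set $E'$ is defined by a quadratic that is nonnegative at 0, has matrix at most $\Lambda I$, and has linear part $2\bar p^Tx$, where $\bar p$ is $p$ or $p-y_ja$. Thus $E'$ contains the ball

$$\{x:\ \Lambda|x|^2\le2\bar p^Tx\}.$$

On this ball $a^Tx$ takes every value from 0 to $(a^T\bar p+|a||\bar p|)/\Lambda$.

Let $\nu$ be the distance from $\bar p$ to the line spanned by $a$. It equals the distance from $p$ to that line. Because $a$ is in the prescribed bundle,

$$\nu=\frac{|\det(a,p)|}{|a|}\ge\frac{(K-1)\pi}{\sqrt{K^2+1}},\qquad\text{so}\qquad\nu^2\ge\frac23\pi^2.$$

All eight columns have the same length, so $|\bar p|\le|a|Y$. By (3),

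$$\frac{a^T\bar p+|a||\bar p|}{\Lambda}\ge\frac{|a|\,\nu^2}{2|\bar p|\Lambda}\ge\frac{\pi^2\rho}{9K^2Y^2}\ge\frac{\rho}{(126T)^2}.$$

The old $u_j$ is at least $2\rho$, so the new one is at least $\rho/(126T)^2\ge10\rho/(400T)^2$. Since $\rho\ge(400T)^2$ and $l_j\ge-1$, the new midpoint is at least $\rho/(400T)^2$. This completes the induction. Hence a run that stops within $T$ steps with $k$ updates has $(400T)^{2k+1}>K$.

For general $n$, put $\lfloor n/2\rfloor$ copies of this system on disjoint pairs of coordinates. If $n$ is odd, add $-1\le x_n\le1$. Apply the selection rule in the first copy whose part of the center is infeasible.

The matrix $M$ is block diagonal, so each part of the center depends only on its own copy. The terms of $Q$ from other copies are nonnegative at the origin, so $E'$ still contains the ball used above. The planar conclusion therefore holds for every copy, and we add the resulting bounds.

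Lastly, $P$ contains a ball of radius $1/(2K)$. Initially $M\succeq I$ and $f\le\sum_js_j^2\le36nK^4$. Thus $V\le n\ln(12\sqrt nK^3)\le4n\ln K$. □

**Corollary 3.6** *Let $m\ge4n$ and $V>0$, and let $T$ be an integer with*

$$\bigl(64nm^2(2V+1)\bigr)^2\le T\le e^{V/(12n)}/400.$$

*Consider all systems and initial weights with at most $m$ constraints and logarithmic volume ratio at most $V$. Let $k^*$ be the fewest updates with which a method can guarantee to stop on all of them within $T$ steps, under every selection. Then*

$$\frac{V}{144\ln T}\le k^*\le\frac{25V}{\ln T}.$$

**Proof.** For the upper bound, take $B=\lfloor T^{1/4}\rfloor\ge T^{1/5}$ in Theorem 3.3, noting that $V\ge1$.

For the lower bound, take $K=\lfloor e^{V/(4n)}\rfloor\ge(400T)^3$ in Theorem 3.5. The number of updates exceeds $(n/9)\ln K/\ln(400T)$. Now use $\ln K\ge V/(8n)$ and $\ln(400T)\le2\ln T$. □

## 4 Variant Algorithms

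The lower bound above assumes that new bounds come from an ellipsoid and that the selection is unfavorable. The upper bound assumes that $T$ is large compared with $m$. We take up these three points in turn.

**Stronger updates.** Burrell and Todd [2] obtain better bounds from dual variables supported on the constraints in use. We now allow the best bounds that such a computation could give. Call a constraint *used* if it had positive initial weight or has been selected. An *implied update* tightens the selected interval in any way that keeps it valid for all solutions of the used constraints. This includes the updates of Section 1.

**Theorem 4.1** *For integers $T\ge n\ge4$ and $N\ge1$, there are a system of $O(nN)$ constraints, initial weights with $V=O(nN\ln T)$, and a selection rule, such that every run stopping within $T$ steps makes at least $\lfloor n/4\rfloor N$ implied updates.*

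**Proof.** First let $n=4$. Take $\sigma=2$, $K=6T$, and

$$\omega_i:=(800KT)^{N-i}\quad(i=0,\dots,N),\qquad R:=\omega_0.$$

Level $i$ consists of the eighteen constraints $-\omega_i\le a^Tx\le2R+\omega_i$, with $a$ ranging over both bundles. Raise one upper bound of level 0 by $2R$. Give level 0 weight 1 and the other levels weight 0, so that the start is standard. After $i<N$ updates, select a constraint of level $i+1$ in the prescribed bundle with $a^Tx_c<-\omega_{i+1}$.

We claim that after $i$ updates all midpoints are at least $\omega_i/2$. Since $\omega_i/2=400KT\omega_{i+1}$, Lemma 3.4 then shows that the selection is possible, so the run cannot stop with fewer than $N$ updates.

The claim holds initially. Suppose the next update is on $a=(Kc_h,c_{h'})$; the other bundle is symmetric. Put $\omega=\omega_{i+1}$. Let $z$ be the vertex of the triangle $\{\phi\le1\}$ with $c_h^Tz=2$, and let $x=(\omega z/K,0)$. Every bundle vector has inner product with $x$ in $[-\omega,2\omega]$. Thus $x$ satisfies levels $0,\dots,i+1$, which include all used constraints. As $a^Tx=2\omega$, the new upper bound is at least $2\omega$. The lower bound is at least $-\omega$, so the new midpoint is at least $\omega/2$, proving the claim.

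For general $n$, take $\lfloor n/4\rfloor$ copies as before, and confine each remaining coordinate to $[-1,1]$ with weight 1. Extending $x$ by zeros shows that each copy needs $N$ updates. Initially $M\succeq I$ and $f\le54nR^2$, while $P$ contains a ball of radius $1/(2K)$. This gives the bound on $V$. □

Thus $\Omega(V/\ln T)$ updates are needed even if each is computed by linear programming over the used constraints.

**Free choice of the constraint.** If the method controls both the selection and the step lengths, and may compute without limit, no lower bound of this kind can hold.

**Proposition 4.2** *From any initial weights, some sequence of at most $n$ steps without updates reaches a center in $P$.*

**Proof.** Let $x^*$ maximize $Q$ over $P$. At an active constraint, $\nabla q_j(x^*)$ is an inward normal. By the optimality conditions and Carathéodory's theorem, there is an $h\ge0$, supported on at most $n$ active constraints, such that $x^*$ maximizes $Q^*:=Q+\sum_jh_jq_j$ over $R^n$.

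Suppose some of the weights have been raised by their $h_j$, giving a quadratic $Q'$ with center $x'\ne x^*$. Then

$$Q'(x')>Q'(x^*)=Q^*(x^*)>Q^*(x').$$

Hence $q_j(x')<0$ for some $j$ with $h_j>0$ whose weight has not yet been raised. Select it and raise its weight. □

For ordinary step lengths, however, the choice of constraint does not always help. Call a step *moderate* if $f^+\le f$, or if $a_j^Tx_c^+$ is within $w_j^+/\sqrt2$ of the bound that was violated.

All steps of our Algorithm 2.1 and of Algorithms 2.1 and 4.1 in [8] are moderate. Our case (ii) is covered by Lemma 3.1. Each of the other steps adds to $Q$ a term $\lambda g(2s-g)$, where $g$ is the violated slack and $s$ is the half-width of the added slab. If $f^+>f$, then $g>0$ at the new center, and (2) gives $g<s$ and $g/w_j^+\le\theta s/w_j$. The last ratio is $t$ in our algorithm and at most $1/(4n)$ in the basic algorithm of [8]. For exact minimization of the volume, setting the derivative to zero gives $g(2s-g)=(w_j^+)^2/n$, whence $g\le w_j^+/\sqrt n$.

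The next example is a narrow wedge, the classical obstacle for relaxation methods; see Goffin [6].

**Theorem 4.3** *Let $K\ge2$ and $\eta=1/K$. Start with unit weights on*

$$0\le x_1+\eta x_2\le2,\qquad0\le-x_1+\eta x_2\le2,\qquad-3\le x_2\le1,$$

*so that $V=\ln K+O(1)$. Under any selection, a run of moderate steps that stops within $T\ge1$ steps, with $k$ updates as in Section 1, has $(10T)^{4k+4}>K$.*

**Proof.** The triangle $P$ has area $\eta$, and initially $f$ and $\det M$ lie between positive constants. This gives $V$.

Since $0\in P$, the bounds $l_1=l_2=0$ never change. Let $\rho:=\min\{r_1,r_2\}$, which starts at 1 and never increases. Let $z$ be the largest value taken so far by $y_j=d_jr_j$, $j=1,2$. Write $(x_1,x_2)$ for the center and $g_j=a_j^Tx_c$, so that $g_1+g_2=2\eta x_2$.

As long as the third constraint has not been selected, the equation $\nabla Q(x_c)=0$ gives

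$$y_1-d_1g_1=y_2-d_2g_2=:\nu,\qquad x_2=-1+2\eta\nu,\qquad
\nu\Bigl(\frac1{d_1}+\frac1{d_2}+4\eta^2\Bigr)=r_1+r_2+2\eta.\tag{4}$$

Thus $0<\nu\le4\min\{d_1,d_2\}$. If either weight is at most $K/100$, then $-1<x_2<0$ and $g_j<r_j$. In that case the center is infeasible, and it violates only $l_1$ or $l_2$. Also, by (1),

$$f=3+x_2^2+d_1g_1^2+d_2g_2^2.\tag{5}$$

Suppose that $(10T)^{4k+4}\le K$. We show by induction that, after at most $T$ steps containing $i\le k$ updates,

$$f\le16,\qquad z\le49T^2/\rho,\qquad\rho\ge(10T)^{-2i}.\tag{6}$$

These imply $d_1,d_2\le z/\rho\le K/100$, so the run cannot have stopped. They hold initially. By symmetry, let the next step be on constraint 1.

Put $\xi:=\rho/(50T^2)$. At the point $(\xi,0)$ the first term of $Q$ is nonnegative, and the other two sum to at least $3-2z\xi-z\xi^2/\rho>0$. Hence $(\xi,0)\in E'$. An update therefore leaves $u_1\ge\xi$, and it divides $\rho$ by at most $(10T)^2$.

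From now on all quantities are taken after the step. The weight $d_2$ is still at most $K/100$, so $-1<x_2<0$. Moreover,

$$\frac1{\gamma_1}=\min\{x^TMx:\ a_1^Tx=1\}=d_1+\frac{d_2}{1+4\eta^2d_2}\ge\frac{d_1+d_2}{1.04}.$$

If $f$ has increased, then $g_1^2\le f\gamma_1/2$, and so

$$\sqrt{d_1g_1^2+d_2g_2^2}\le\sqrt{d_1+d_2}\,|g_1|+2\eta\sqrt{d_2}\le0.75\sqrt f+0.2.$$

If $f>16$, then (5) would give $f\le4+0.64f$, which is impossible. So $f\le16$ in either case. By (4), (5) and the Cauchy–Schwarz inequality,

$$y_1-y_2=d_1g_1-d_2g_2\le\sqrt{(d_1+d_2)f}\le6\sqrt{z/\rho}.$$

Each step thus raises $z$ by at most $6\sqrt{z/\rho}$. Since $z/\rho$ is nondecreasing and at least 1, we get $z\le1+6T\sqrt{z/\rho}\le7T\sqrt{z/\rho}$. This completes (6). □

**Infinite systems.** Liao and Todd note that their method applies to convex programs, where there may be infinitely many cuts. Algorithm 2.1 relies on seeing the same constraint many times. Without repetition, their $O(nV)$ updates turn out to be optimal in order. The proof uses nearly orthogonal cuts, in the manner of the resisting oracles of Nemirovsky and Yudin [9].

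**Theorem 4.4** *Consider the constraints $-1\le a^Tx\le2R+1$ for all unit vectors $a$, where $R\ge1$. Start with weight 1 on the $n$ coordinate vectors, so that $V=n\ln(\sqrt n(R+1))$. For each $T\ge n$ there is a selection rule under which every run stopping within $T$ steps makes more than*

$$2^{-13}n^2\ln\frac{R}{20T}$$

*updates as in Section 1. For $R\ge(20T)^2$ this is $\Omega(nV)$.*

**Proof.** Put $\Psi:=x_c^TMx_c=f-Q(0)\le f$ and $\Phi:=\operatorname{tr}M/\Psi$. Initially $\Phi=R^{-2}$. Suppose that $\Phi\le1/(36T)$. Then $|x_c|^2\ge1/\Phi\ge36n$, so the center lies outside the unit ball $P$.

Choose a unit vector $v\perp x_c$ with $v^TMv\le\operatorname{tr}M/(n-1)$, and select

$$a=\sqrt{1-\tau^2}\,v-\tau\frac{x_c}{|x_c|},\qquad\tau=\frac\alpha{|x_c|},$$

where $\alpha\in(1,2]$ is chosen so that $a$ has not been used. Then $a^Tx_c=-\alpha$. Since $\tau\le1/(3\sqrt n)$, we have $a^TMa\le4\operatorname{tr}M/n$. With $\gamma=a^TM^{-1}a\ge1/(a^TMa)$ and $h:=\Psi\gamma$, it follows that

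$$h\Phi\ge\max\{1,n/4\}.$$

Let the method give this constraint midpoint $r$ and weight $\theta/\gamma$. By (2), and because $2\alpha\theta r\le\theta^2r^2/2+2\alpha^2$,

$$\frac{\Psi^+}{\Psi}=1+\frac{\theta^2r^2-2\alpha\theta r-\alpha^2\theta}{h(1+\theta)}\ge(1-8\Phi)(1+X),\qquad X:=\frac{\theta^2r^2}{2h(1+\theta)}.$$

Therefore

$$(1-8\Phi)\,\Phi^+\le F:=\frac{\Phi+\theta/h}{1+X}.$$

*Without an update*, $r=R$. If $\theta\ge1$, then $X\ge\theta R^2/(4h)$ and $F\le\Phi+4/R^2$. If $\theta\le1$, then $X\ge\theta^2R^2/(4h)$ and $\theta/h-\Phi X\le1/(h\Phi R^2)\le1/R^2$. In both cases $F\le\Phi+4/R^2$.

*With an update*, the lower bound remains $-1$, since it touches $P$. The upper bound remains at least $a^Tx_c+\sqrt{f\gamma}\ge\sqrt h-2$. As $h\ge36$, we get $r\ge\sqrt h/4$. Hence

$$\frac F\Phi\le\frac{1+4\theta/n}{1+\theta\min\{\theta,1\}/64}\le1+\frac{2^{14}}{n^2}.$$

Indeed, the middle expression is at most $1+256/n^2$ when $\theta\le1$, and at most $\max\{1,256/n\}$ when $\theta\ge1$.

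Over $T$ steps the factors $(1-8\Phi)^{-1}$ have product at most 2. So after at most $T$ steps and $k$ updates,

$$\Phi\le10TR^{-2}\exp(2^{14}k/n^2).$$

If $k\le2^{-13}n^2\ln(R/(20T))$, this is at most $1/(40T)$. The hypothesis on $\Phi$ then holds throughout, and the run does not stop. □

We have not determined the best constants in Corollary 3.6. Nor have we settled the case of a particular rule, such as selecting the most violated constraint, combined with unrestricted step lengths.
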